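\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\numid}{\nu_{\rm m}}
\newcommand{\thmid}{\theta_{\rm m}}

\title{Limits to the Convergence of the 2D Rayleigh Quotient Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

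\begin{document}
\maketitle

\begin{abstract}
Lu, Su and Bai proved that their 2D Rayleigh quotient iteration (2DRQI)
converges locally quadratically at nonsingular 2D-eigenvalues of a Hermitian
pair. We establish three limits to this result. First, if the two matrices
have no common eigenvector, then at every isolated singular 2D-eigenvalue one
step from arbitrarily accurate complex starts can produce an arbitrarily large
error. Second, there is a real symmetric $4\times4$ pair on which the 2DRQI
converges to a 2D-eigenvalue from almost no start. Near the solutions it has
orbits on which $\lambda_k$ is constant and $\mu_k$ follows the angle doubling
map. Third, for every pair within a small distance $g$ of this one, all starts
in a fixed open set need $\Omega(g^{-1/2})$ steps to reach a fixed accuracy.
This includes pairs whose 2D-eigenvalues are all simple and nonsingular.
\end{abstract}

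\section{Introduction}

Let $A,C\in\mathbb{C}^{n\times n}$ be Hermitian, with $C$ indefinite. The 2D
eigenvalue problem (2DEVP) asks for $\mu,\lambda\in\mathbb{R}$ and
$x\in\mathbb{C}^n$ satisfying
\begin{equation}\label{eq:2devp}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1 .
\end{equation}
A solution consists of a \emph{2D-eigenvalue} $(\mu,\lambda)$ and a
\emph{2D-eigenvector} $x$.

Su, Lu and Bai \cite{I} introduced the 2DEVP as an algebraic form of eigenvalue
optimization. The 2DRQI was proposed in \cite{II}; see also \cite{LSB}. Its
local quadratic convergence was proved in \cite{III} for 2D-eigenvalues that
are \emph{nonsingular}, meaning that the Jacobian of \eqref{eq:2devp} is
invertible there. Section~2.3 of \cite{III} suggests that the analysis can also
treat singular multiple 2D-eigenvalues whose eigencurves have slopes of both
signs. It expects the other singular cases to require a revised method.
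Plestenjak \cite{Ple} studied a non-Hermitian generalization and proved
quadratic convergence of a Gauss--Newton method in the generic case.

Much more is true of the classical Rayleigh quotient iteration. For a symmetric
matrix it converges from almost every start, even if there are multiple
eigenvalues \cite{PK,BS89}, although it can fail on open sets for nonsymmetric
matrices \cite{BS90}. We know of no earlier theorem on the 2DRQI at singular
2D-eigenvalues, or on its global behavior.

In this paper, we prove the following results. They concern the published
algorithm in exact arithmetic.
\begin{enumerate}
\item \emph{Nonsingularity cannot be weakened} (Theorem~\ref{thm:sing} and
Corollary~\ref{cor:iff}). Suppose $A$ and $C$ have no common eigenvector. At an
isolated 2D-eigenvalue, the worst error in $(\mu,\lambda)$ after one step from
complex starts of small error $\epsilon$ is $O(\epsilon^2)$ in the nonsingular
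case and infinite in the singular case. In particular, the estimates of
\cite{III} do not extend to singular crossings with slopes of both signs.
\item \emph{The iteration can fail almost everywhere}
(Theorem~\ref{thm:chaos}). This happens whenever $A^2=C^2=I$, $AC=-CA$ and
$n\ge4$. The associated optimization problem is merely to maximize
$\lambda_{\min}(A-\mu C)=-\sqrt{1+\mu^2}$.
\item \emph{Nonsingular problems can be very slow} (Theorem~\ref{thm:slow}).
Within distance $g$ of such a pair, a fixed open set of starts requires
$\Omega(g^{-1/2})$ steps. For explicit nonsingular $4\times4$ pairs, this is
exponential in the bit length of the data.
\end{enumerate}

Section~\ref{sec:prelim} collects facts on eigencurves and describes the
iteration. The three results are proved in Sections~\ref{sec:sing},
\ref{sec:chaos} and~\ref{sec:slow}. Section~\ref{sec:concl} discusses their
scope.

\section{Preliminaries}\label{sec:prelim}

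\subsection{Eigencurves and singularity}

By Rellich's theorem \cite[Thm.~S6.3]{GLR}, $A-\mu C$ has eigenvalues
$\tl_i(\mu)$ and orthonormal eigenvectors $y_i(\mu)$ that are real analytic in
$\mu\in\mathbb{R}$. Differentiating the eigenvalue equation gives
\begin{equation}\label{eq:slope}
y_i(\mu)^HCy_j(\mu)=-\tl_j'(\mu)\,y_i(\mu)^Hy_j(\mu)
\qquad\text{whenever }\tl_i(\mu)=\tl_j(\mu).
\end{equation}
Let $(\mu_*,\lambda_*)$ be a 2D-eigenvalue, $\cX_*$ its set of 2D-eigenvectors,
and $\tl_1,\dots,\tl_m$ the eigencurves through it, counted with multiplicity.
If it is isolated among the 2D-eigenvalues, then by \eqref{eq:slope} none of
these curves is constant. The Jacobian of the 2DEVP is
\[
J(\mu,\lambda,x)=\begin{bmatrix}A-\mu C-\lambda I&-Cx&-x\\
-x^HC&0&0\\-x^H&0&0\end{bmatrix}.
\]
By \cite[Thms.~2.2, 2.3]{III}, $(\mu_*,\lambda_*)$ is nonsingular if and only if
\begin{equation}\label{eq:nonsing}
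m=1\ \text{ and }\ \tl_1''(\mu_*)\ne0,\qquad\text{or}\qquad
m=2\ \text{ and }\ \tl_1'(\mu_*)\tl_2'(\mu_*)<0 .
\end{equation}

\subsection{One step of the 2DRQI}

A \emph{plane} is a two-dimensional subspace $\cV\subset\mathbb{C}^n$. It has an
orthonormal basis $v_1,v_2$ in which the compressions of $A$ and $C$ are
\[
A_\cV=\begin{bmatrix}a_{11}&a_{12}\\a_{12}&a_{22}\end{bmatrix},\quad a_{12}\ge0,
\qquad C_\cV=\Diag(c_1,c_2),\quad c_1\ge c_2 .
\]
We call $\cV$ \emph{regular} if $A_\cV$ and $C_\cV$ do not commute, that is, if
$a_{12}>0$ and $c_1>c_2$. Near a regular plane, the five numbers $a_{ij},c_i$
depend smoothly on $(A,C,\cV)$. So do $v_1,v_2$, up to a common unimodular
factor. Put
\[
\numid=\frac{a_{11}-a_{22}}{c_1-c_2},\quad
\thmid=\frac{c_1a_{22}-c_2a_{11}}{c_1-c_2},\quad
\beta=\frac{2a_{12}}{c_1-c_2},\quad
\gamma=\frac{a_{12}(c_1+c_2)}{c_1-c_2}.
\]
If $\cV$ is regular and $C_\cV$ is indefinite, the 2DEVP of $(A_\cV,C_\cV)$
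yields two \emph{Ritz triplets} \cite[Sec.~3]{I}. With $h=\sqrt{-c_1c_2}$, they
are
\begin{equation}\label{eq:ritz}
\nu_\pm=\numid\pm\frac{\gamma}{h},\qquad
\theta_\pm=\thmid\pm\beta h,\qquad
x_\pm=\frac{\sqrt{-c_2}\,v_1\pm\sqrt{c_1}\,v_2}{\sqrt{c_1-c_2}} .
\end{equation}

The 2DRQI \cite[Alg.~1]{II} maps a triplet $(\mu,\lambda,x)$ with $\|x\|=1$ to
$(\mu',\lambda',x')$ as follows. It solves a linear system with
$J(\mu,\lambda,x)$, and so \emph{breaks down} if this matrix is singular.
Otherwise it obtains the plane
\begin{equation}\label{eq:plane}
\cV=\{v:(A-\mu C-\lambda I)v\in\Span\{x,Cx\}\}.
\end{equation}
We need the update only for regular planes.
\begin{itemize}
\item \emph{Ritz step.} If $C_\cV$ is indefinite, the new triplet is the one in
\eqref{eq:ritz} with the smaller value of $|\nu_\pm-\mu|+|\theta_\pm-\lambda|$.
\item \emph{Safeguard step.} Otherwise, $x'$ is the vector $v_j$ with the
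smaller $|c_j|$, and $(\mu',\lambda')\in\mathbb{R}^2$ minimizes
$\|Ax'-\mu'Cx'-\lambda'x'\|$.
\end{itemize}

The \emph{error} of a start $(\mu_0,\lambda_0,x_0)$ is
$\max\{|\mu_0-\mu_*|,|\lambda_0-\lambda_*|,\dist(x_0,\cX_*)\}$. At a nonsingular
2D-eigenvalue, Theorems~5.1 and~6.1 of \cite{III}, the latter applied with
$\sqrt\epsilon$ in place of $\epsilon$, give constants $\kappa,\epsilon_0>0$
such that
\begin{equation}\label{eq:quad}
|\mu_1-\mu_*|+|\lambda_1-\lambda_*|\le\kappa\epsilon^2
\quad\text{for every step from a start of error }\epsilon\le\epsilon_0 .
\end{equation}

\section{Instability at singular 2D-eigenvalues}\label{sec:sing}

In this section, $A$ and $C$ have no common eigenvector and $(\mu_*,\lambda_*)$
is an isolated 2D-eigenvalue. Replacing $A$ by $A-\mu_*C-\lambda_*I$ only
translates the iterates, so we assume $\mu_*=\lambda_*=0$. The values $\nu_\pm$
in \eqref{eq:ritz} have a pole at $h=0$. We show that, in the singular case,
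arbitrarily accurate starts approach this pole.

\subsection{Attainable planes}

Fix $\epsilon>0$ and let $\cU=\{x\ne0:\dist(x/\|x\|,\cX_*)<\epsilon\}$. This set
is open and invariant under multiplication by nonzero complex scalars. A plane
is \emph{attainable} if it is a limit of planes
$(A-\mu C-\lambda I)^{-1}\Span\{x,Cx\}$ with $|\mu|,|\lambda|<\epsilon$ and
$x\in\cU$.

We construct such planes from a point on an eigencurve. For an index $j\le m$
and a small real $t\ne0$, put
\[
\ell=\tl_j(t),\qquad M=A-tC-\ell I,
\]
and let $P$ be the orthogonal projector onto $\ker M$. By analyticity and
\eqref{eq:slope}, for all sufficiently small $t\neq0$ we have
$|t|<\epsilon$, $0<|\ell|<\epsilon$ and
\begin{equation}\label{eq:PCP}
\ker M=\Span\{y_i(t):\tl_i\equiv\tl_j\},\qquad PCP=cP,\quad c=-\tl_j'(t)\ne0 .
\end{equation}
The space $\ker M$ contains no eigenvector of $C$, since that would also be an
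eigenvector of $A$. In particular, $\ker M$ is not $C$-invariant. Moreover, for
every real $b$, the matrix $[\,C-bI,\ M\,]$ has rank $n$ and $P(C-bI)$ maps
onto $\ker M$. Hence
\[
\cS=\{(b,x,v)\in\mathbb{R}\times\mathbb{C}^n\times\mathbb{C}^n:Mv=(C-bI)x\}
\]
is a real analytic vector bundle over the $b$-axis, and so a connected analytic
manifold. Denote its fibers by $\cS_b$. On $\cS$ we define
\[
u=Px,\qquad \delta=c\|u\|^2\,v^HCv-|u^HCv|^2 ,
\]
and consider the conditions
\begin{equation}\label{eq:gen}
v^HMv\ne0,\qquad u^H(C-cI)v\ne0 .
\end{equation}

\begin{lemma}\label{lem:attain}
If $(b,x,v)\in\cS$ satisfies \eqref{eq:gen} and $x\in\cU$, then
$\cV=\Span\{u,v\}$ is a regular attainable plane, and $\det C_\cV$ has the sign
of $\delta$.
\end{lemma}
\begin{proof}
Since $u\ne0$, $Mu=0$ and $Mv\ne0$, the vectors $u,v$ are independent. Use the
orthogonal basis $u$, $v-uu^Hv/\|u\|^2$. In it, the form of $M$ is
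$\Diag(0,v^HMv)$, and the form of $C$ has off-diagonal entry $u^H(C-cI)v$. So
the compressions of $M$ and $C$ do not commute, and $\cV$ is regular. The number
$\delta$ is the determinant of the form of $C$ in the basis $u,v$.

Choose $f$ with $P(C-bI)f=Pv$, and let $R_\eta=(M+\eta I)^{-1}$. As $\eta\to0$,
we have $\eta R_\eta\to P$ and $R_\eta M\to I-P$. Therefore
\[
\eta R_\eta(x+\eta f)\to u,\qquad
R_\eta(C-bI)(x+\eta f)\to(I-P)v+Pv=v .
\]
As $x+\eta f\in\cU$ for small $\eta$, the plane is attainable.
\end{proof}

\begin{lemma}\label{lem:dense}
The points satisfying \eqref{eq:gen} are dense in $\cS$. If $b$ is not an
eigenvalue of $C$, then neither $Px$ nor $P(C-cI)v$ vanishes identically on
$\cS_b$.
\end{lemma}
\begin{proof}
For such $b$, the vector $v$ is arbitrary and $x=(C-bI)^{-1}Mv$. Either of the
identities $P(C-bI)^{-1}M=0$ and $P(C-cI)=0$ would make $\ker M$ invariant
under $C$. This proves the second assertion.

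For the first, it suffices to show that neither analytic function in
\eqref{eq:gen} vanishes identically on $\cS$. This is clear for $v^HMv$,
because $M\ne0$. If the other function vanished, then
$M(C-bI)^{-1}P(C-cI)=0$ for all large $b$. The coefficient of $b^{-2}$ gives
$MCP(C-cI)=0$. Multiplying by $M$ on the right gives $(MCP)(MCP)^H=0$. Thus
$MCP=0$, and $\ker M$ would again be $C$-invariant.
\end{proof}

\subsection{Consequences of singularity}

Singularity is used only in the next lemma. Its first case relies on the
standard orthogonality relations between eigenvectors of an indefinite
Hermitian pencil.

\begin{lemma}\label{lem:test}
Suppose $(0,0)$ is singular. For a suitable $j$ and all sufficiently small
$t\ne0$, one of the following holds.
\begin{enumerate}
\item[(a)] There are $b\in\mathbb{R}$ and $(x,v),(\hat x,\hat v)\in\cS_b$ with
$x\in\cU$ and
\[
PCv=PC\hat v=0,\qquad v^HCv=0,\qquad v^HC\hat v=1,\qquad v^HMv\ne0 .
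\]
\item[(b)] $\rank P\ge2$, and some point of $\cS$ has $x\in\cU$ and $\delta<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
All eigencurves mentioned below pass through the origin.

\emph{Case 1: some curve $\tl_1$ vanishes at $0$ to order $p\ge2$, and either
$p\ge3$ or some curve is not identical to $\tl_1$.}
If $p\ge3$, take $j=1$. If $p=2$, take $\tl_j\not\equiv\tl_1$. Extend $\tl_1$
and $y_1$ holomorphically near $0$. The eigenvalue equation persists, and
\eqref{eq:slope} becomes $y_1(\bar s)^HCy_1(s)=-\tl_1'(s)$.

In a real analytic local coordinate $\zeta$ we have $\tl_1=\pm\zeta^p$. So
$\tl_1(s)=\ell$ has $p$ simple roots that tend to $0$ with $t$. Among them are
two roots $s_1,s_2$ that are either nonreal conjugates, or real with slopes of
opposite signs. The real alternative is needed only for $p=2$, where
$\tl_1(t)\ne\ell$. Hence $s_1,s_2\ne t$. The vectors $z_i=y_1(s_i)$ satisfy
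\[
Mz_i=(s_i-t)Cz_i .
\]
It follows that $PCz_i=0$, and that $z_i^HCz_k=0$ unless $s_k=\bar s_i$, in
which case $z_i^HCz_k=-\tl_1'(s_k)\neq0$. For any $w_1,w_2\in\mathbb{C}$, the
vectors
\[
v=w_1z_1+w_2z_2,\qquad x=\alpha_1z_1+\alpha_2z_2,\qquad\alpha_i=(s_i-t)w_i,
\]
give a point of $\cS_0$ with $PCv=0$. We choose nonzero $w_1,w_2$ as follows.

For conjugate roots, put $\xi=\bar w_2w_1z_2^HCz_1$. Then $v^HCv=2\Real\xi$ and
$v^HMv=2\Real((s_1-t)\xi)$. Take $|w_1|=2|w_2|$ with $\xi$ purely imaginary.

For real roots, put $\xi_i=-\tl_1'(s_i)|w_i|^2$. Choose the moduli so that
$v^HCv=\xi_1+\xi_2=0$, and the phases so that $\alpha_1,\alpha_2>0$. Then
$v^HMv=(s_1-s_2)\xi_1$.

In both situations $v^HCv=0$, $v^HMv\ne0$ and
$|\alpha_1|+|\alpha_2|\le3|\alpha_1+\alpha_2|$. The last inequality shows that
$x/(\alpha_1+\alpha_2)\to y_1(0)\in\cX_*$ as $t\to0$, so $x\in\cU$. The form of
$C$ is nondegenerate on $\Span\{z_1,z_2\}$, so this span contains a vector
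$\hat v$ with $v^HC\hat v=1$. Thus (a) holds.

For the remaining cases, put $E=\ker A$ and $b=-\ell/t$. Then
\begin{equation}\label{eq:inE}
(-tv,v)\in\cS_b\qquad\text{for every }v\in E .
\end{equation}
By \eqref{eq:slope}, the basis $y_1(0),\dots,y_m(0)$ of $E$ diagonalizes the
form of $C$, with entries $-\tl_i'(0)$. If no slope is zero, then both signs
occur, because $\cX_*\ne\emptyset$.

\emph{Case 2: no slope is zero, and two nonidentical curves have slopes of the
same sign.}
Let $\tl_j$ be one of these two. The space $E\cap\ker(PC)$ is defined in $E$ by
the equations $y_i(t)^HCv=0$ for $\tl_i\equiv\tl_j$. These equations remain
independent at $t=0$. So the space tends to
$\Span\{y_i(0):i\le m,\ \tl_i\not\equiv\tl_j\}$, on which $C$ is nondegenerate
and indefinite. For small $t$ it therefore contains $v,\hat v$ with $v^HCv=0$
and $v^HC\hat v=1$. We have $-tv\in\cU$ and $v^HMv=-\ell\|v\|^2\ne0$, so
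\eqref{eq:inE} gives (a).

\emph{Case 3: neither case above applies.}
Then either all the curves are identical and vanish to order two, or there are
exactly two distinct curves and their slopes have opposite signs. Since
\eqref{eq:nonsing} fails, some curve $\tl_j$ is repeated, and $\rank P\ge2$. In
both situations there is $v\in\cX_*$ with $y_j(0)^Hv\ne0$, so $Pv\ne0$ for
small $t$. At the point \eqref{eq:inE} we have $u=-tPv$ and $PCv=bPv$. Hence
$\delta=-\ell^2\|Pv\|^4<0$, and (b) holds.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:sing}
Suppose that $A$ and $C$ have no common eigenvector, and that
$(\mu_*,\lambda_*)$ is an isolated singular 2D-eigenvalue. For all
$\epsilon,K>0$ there is a nonempty open set of starts, with
$x_0\in\mathbb{C}^n$ and error less than $\epsilon$, from which the 2DRQI takes
a Ritz step with
\[
\min\{|\nu_+-\mu_*|,\ |\nu_--\mu_*|\}>K .
\]
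Thus $|\mu_1-\mu_*|>K$, whichever rule is used to select a Ritz triplet.
\end{theorem}
\begin{proof}
It suffices to find a continuous path of regular attainable planes on which
$\det C_\cV$ takes both signs. Indeed, follow the path from a negative value to
the first zero. In \eqref{eq:ritz} we then have $h\to0$, while $\numid$ stays
bounded and $|\gamma|$ tends to the positive limit of $a_{12}$. So some regular
attainable plane has indefinite $C_\cV$ and $|\nu_\pm|>K$. These conditions are
open, so they hold for a nonempty open set of starts of error less than
$\epsilon$. We remove from it the zeros of $\det J$. They are nowhere dense,
since $\det J$ is analytic and is nonzero when $x$ is not an eigenvector of $C$
and $\lambda$ is large.

Choose $j$ and $t$ by Lemma~\ref{lem:test}. In alternative (a), for real $\tau$,
\begin{equation}\label{eq:signs}
(v+\tau\hat v)^HC(v+\tau\hat v)=2\tau+O(\tau^2),\qquad PC(v+\tau\hat v)=0 .
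\end{equation}

Suppose first that $\rank P\ge2$. There is a nonempty open subset of $\cS$ on
which $x\in\cU$, and on which $\delta<0$ whenever $u\ne0$. This is immediate in
alternative (b). In alternative (a), use \eqref{eq:signs} to make $c\,v^HCv<0$.
By Lemma~\ref{lem:dense}, this subset contains a point $(b,x,v)$ satisfying
\eqref{eq:gen}. Take a unit vector $w\in\ker M$ orthogonal to $u$. The points
$(b,x,v+\tau w)$, $\tau\ge0$, lie in $\cS$. By \eqref{eq:PCP}, both quantities
in \eqref{eq:gen} are independent of $\tau$, and
$\delta=c^2\|u\|^2\tau^2+O(\tau)$ as $\tau\to\infty$. Lemma~\ref{lem:attain}
gives the required path.

Now suppose that $P=u_0u_0^H$, so that (a) holds. Then
$\delta=|u_0^Hx|^2\delta_0$, where $\delta_0=c\,v^HCv-|u_0^HCv|^2$. Take an open
ball $\mathcal{B}\subset\mathbb{C}^{2n}$ around the point $(x,v)$ of (a), on
which $x\in\cU$ and $v^HMv\ne0$. By \eqref{eq:signs}, $\delta_0$ takes both
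signs on $\mathcal{B}\cap\cS_b$. This persists when $b$ is changed slightly, so
we may assume that $b$ is not an eigenvalue of $C$. By Lemma~\ref{lem:dense},
the equations $u_0^Hx=0$ and $u_0^H(C-cI)v=0$ define complex hyperplanes in
$\cS_b$. They have real codimension two, so their complement in the convex set
$\mathcal{B}\cap\cS_b$ is dense and path connected. Join two points of this
complement at which $\delta_0$ has opposite signs, and apply
Lemma~\ref{lem:attain}.
\end{proof}

Together with the theorems of \cite{III}, this gives a characterization.

\begin{corollary}\label{cor:iff}
For an isolated 2D-eigenvalue of a pair with no common eigenvector, and for
complex starts, the following are equivalent:
\begin{enumerate}
\item[(i)] the 2D-eigenvalue is nonsingular;
\item[(ii)] the quadratic estimate \eqref{eq:quad} holds;
\item[(iii)] $\mu_1$ is bounded over all steps from starts of sufficiently
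small error.
\end{enumerate}
\end{corollary}

\begin{example}
The matrices
\[
A=\Diag(0,0,0,1),\qquad
C=\begin{bmatrix}1&0&0&1\\0&2&0&1\\0&0&-1&1\\1&1&1&0\end{bmatrix}
\]
have no common eigenvector. Three eigencurves cross at the isolated
2D-eigenvalue $(0,0)$, with slopes $-1$, $-2$ and $1$. Although the slopes are
distinct, nonzero and of both signs, (iii) fails.
\end{example}

The hypothesis on common eigenvectors cannot simply be omitted. If $A=0$, $C$
is nonsingular and $n\ge3$, then $(0,0)$ is isolated and singular, but it is
the only possible Ritz value.

\section{Failure from almost every start}\label{sec:chaos}

The sets of starts in Theorem~\ref{thm:sing} may be thin. We now show that
failure can have full measure. In this section $(A,C)$ is the pair
\begin{equation}\label{eq:model}
A_\circ=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad
C_\circ=\begin{bmatrix}I&0\\0&-I\end{bmatrix},
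\end{equation}
with blocks of order $n/2\ge2$. Every pair of anticommuting Hermitian
involutions of order $n\geq4$ is unitarily similar to it. One instance is the
pair that \cite{I} associates with the distance to instability of the stable
matrix $-I_{n/2}$. The eigencurves are $\pm\sqrt{1+\mu^2}$, each repeated $n/2$
times. The 2D-eigenvalues are $(0,\pm1)$.

\subsection{Reduction to three variables}

Split a unit vector $x$ into its upper and lower halves $y,z$, both assumed
nonzero. Define
\[
r(x)=\frac{|y^Hz|}{\|y\|\|z\|},\qquad\omega(x)=2\Imag(y^Hz).
\]
Then
\begin{equation}\label{eq:r}
r(x)^2=\frac{(x^HA_\circ x)^2+\omega(x)^2}{1-(x^HC_\circ x)^2}.
\end{equation}
Choose unit multiples $\hat y,\hat z$ of $y,z$ with $\hat y^H\hat z=r=r(x)$. The
matrix $W=\left[\begin{smallmatrix}\hat y&0\\0&\hat z\end{smallmatrix}\right]$
is an orthonormal basis of $\Span\{x,Cx\}$. Put
\[
N=A-\mu C+\lambda I,\qquad\Delta=1+\mu^2-\lambda^2 .
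\]
Since $(A-\mu C-\lambda I)N=\Delta I$, the plane \eqref{eq:plane} has basis $NW$
when $\Delta\ne0$. The halves of the vector $NW\zeta$ are
\begin{equation}\label{eq:halves}
(\lambda-\mu)\zeta_1\hat y+\zeta_2\hat z\qquad\text{and}\qquad
\zeta_1\hat y+(\lambda+\mu)\zeta_2\hat z .
\end{equation}
The real span of $I,A,C$ consists of the matrices $S\otimes I$ with $S$ real
symmetric of order two. The compression $W^H(S\otimes I)W$ is $S$ with its
off-diagonal entries multiplied by $r$. Anticommutation gives
\begin{equation}\label{eq:N}
\begin{aligned}
N^2&=(1+\mu^2+\lambda^2)I+2\lambda A-2\lambda\mu C,\\
NAN&=2\lambda I+(1+\lambda^2-\mu^2)A-2\mu C,\\
NCN&=-2\lambda\mu I-2\mu A+(\mu^2+\lambda^2-1)C .
\end{aligned}
\end{equation}
So the projected problem depends only on $(\mu,\lambda,r)$.

\begin{lemma}\label{lem:reduce}
Suppose $\Delta\ne0$ and $r>0$.
\begin{enumerate}
\item[(i)] $J(\mu,\lambda,x)$ is singular if and only if $\lambda^2-\mu^2=r^2$.
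\item[(ii)] The plane $\cV$ is regular, and $\omega$ vanishes on all real
combinations of $v_1,v_2$.
\item[(iii)] After a Ritz step, $r(x')=|\lambda'|$. After a safeguard step,
$J(\mu',\lambda',x')$ is singular.
\item[(iv)] If $r<1$ and $|\lambda\pm\mu|\ne1$, then $(\mu',\lambda')$ is not a
2D-eigenvalue, and a Ritz step gives $|\lambda'|<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By a Schur complement, $J$ is singular exactly when $W^HNW$ is. The latter
has determinant $\lambda^2-\mu^2-r^2$. This argument also applies when $r=0$.

(ii) Congruence by $N$ is a bijection of the real span of $I,A,C$. Compression
by $W$ is injective on this span. So the forms of $I,A,C$ in the basis $NW$ are
real and linearly independent. Two commuting Hermitian matrices of order two
are linearly dependent together with the identity, so $\cV$ is regular. As the
forms are real, $v_1,v_2$ can be taken to be real combinations of the columns
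of $NW$. For real $\zeta$, the two vectors in \eqref{eq:halves} have a real
inner product.

(iii) Put $a=x'^HAx'$ and $c=x'^HCx'$. By (ii), $\omega(x')=0$. A Ritz step has
$c=0$ and $a=\lambda'$, so \eqref{eq:r} gives $r(x')=|\lambda'|$. A safeguard
step has $|c|<1$ and minimizes
$1+\mu'^2+\lambda'^2-2a\lambda'+2c\mu'\lambda'$. Hence
\begin{equation}\label{eq:ls}
\lambda'=\frac{a}{1-c^2},\qquad\mu'=-c\lambda',\qquad
\lambda'^2-\mu'^2=r(x')^2 .
\end{equation}
By (i), the last equation makes the Jacobian singular when $r(x')<1$. By
continuity it does so also when $r(x')=1$.

(iv) Here $\hat y,\hat z$ are independent. So for $\zeta\ne0$ the vectors in
\eqref{eq:halves} are neither equal nor opposite, which means that $|a|<1$.
This settles the Ritz step. In \eqref{eq:ls}, $(\mu',\lambda')=(0,\pm1)$ would
force $c=0$ and $|a|=1$.
\end{proof}

\subsection{The invariant surface}

By Lemma~\ref{lem:reduce}(iii), Ritz steps land on the surface $r=|\lambda|$.
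On this surface, one Ritz value reproduces $\lambda$. The next lemma shows that
the selection rule prefers it, for every $\mu$, once $|\lambda|$ is close to $1$.

\begin{lemma}\label{lem:trap}
Let $0<r=|\lambda|<1$, and put $s=\sqrt{1-\lambda^2}$, $d=\mu^2-s^2$ and
$e=2|\lambda|s$. Then $\det C_\cV\le0$, with equality exactly when $d=0$. For
$d\ne0$, the Ritz values $(\nu_i,\theta_i)=T_i(\mu,\lambda)$ are
\begin{equation}\label{eq:T}
T_1=\Big(\frac{2s^2\mu}{s^2-\mu^2},\ \lambda\Big),\qquad
T_2=\Big(\mu+\frac{\Delta\mu}{d}\,\frac{e^2-d^2}{e^2+d^2},\
\lambda-\frac{2\lambda d\Delta}{e^2+d^2}\Big).
\end{equation}
They satisfy
\begin{equation}\label{eq:margin}
0\le|\nu_1-\mu|-|\nu_2-\mu|\le q(\lambda)\,|\theta_2-\lambda|,\qquad
q(\lambda)=\frac{\sqrt{s^2+e}}{|\lambda|}.
\end{equation}
If $|\lambda|>\cos(\pi/8)$, then $q(\lambda)<1$ and the selection rule chooses
$T_1$.
\end{lemma}
\begin{proof}
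Rotate the basis $W$ so that $W^HAW=\Diag(\lambda,-\lambda)$ and
$W^HCW=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. We have
$\Delta=\mu^2+s^2$. By \eqref{eq:N}, the forms of $I$, $C$ and
$A-\mu C-\lambda I$ in the basis $NW$ are
\[
G_I=\begin{bmatrix}\Delta+4\lambda^2&-2\lambda\mu\\-2\lambda\mu&\Delta\end{bmatrix},
\qquad
G_C=\begin{bmatrix}-4\lambda\mu&d\\d&0\end{bmatrix},\qquad
G=\Delta\begin{bmatrix}2\lambda&-\mu\\-\mu&0\end{bmatrix}.
\]
In particular $\det G_C=-d^2$. The vectors $\zeta=(0,1)^T$ and
$\zeta=(d,2\lambda\mu)^T$ satisfy $\zeta^TG_C\zeta=0$. Substitution shows that
they solve $G\zeta=(\nu-\mu)G_C\zeta+(\theta-\lambda)G_I\zeta$ with
$(\nu,\theta)=T_1$ and $T_2$, respectively.

Since $\nu_1-\mu=-\Delta\mu/d$, we obtain
\[
|\nu_1-\mu|-|\nu_2-\mu|
=\frac{\Delta|\mu|}{|d|}\,\frac{2\min\{d^2,e^2\}}{d^2+e^2}
=\frac{|\mu|}{|\lambda|}\min\Big\{1,\frac{e^2}{d^2}\Big\}\,|\theta_2-\lambda| .
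\]
We have $|\mu|\min\{1,e^2/d^2\}\le\sqrt{s^2+e}$. This is clear if
$\mu^2\le s^2+e$. For larger $|\mu|$ it holds because $|\mu|/d^2$ is decreasing
in $|\mu|>s$. This proves \eqref{eq:margin}. Finally, write $|\lambda|=\cos\psi$
with $0<\psi<\pi/2$. Then $q(\lambda)<1$ means $\sin2\psi<\cos2\psi$, that is,
$\psi<\pi/8$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:chaos}
Apply the 2DRQI to the pair \eqref{eq:model}, where $n\ge4$.
\begin{enumerate}
\item[(i)] For almost every $(\mu_0,\lambda_0,x_0)$, with $x_0$ on the unit
sphere of $\mathbb{C}^n$ or of $\mathbb{R}^n$, the iterates neither reach nor
accumulate at a 2D-eigenvalue. More precisely, either the first step is a
safeguard step and the iteration then breaks down, or it performs infinitely
many Ritz steps and $\sup_{k\ge1}|\lambda_k|<1$.
\item[(ii)] Let $x_0$ be a real unit vector with $x_0^TCx_0=0$, and suppose
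that $\lambda_0=x_0^TAx_0$ satisfies $\cos(\pi/8)<|\lambda_0|<1$. Write
$\mu_0=\sqrt{1-\lambda_0^2}\,\tan\phi$. If $\phi/\pi$ is not a dyadic rational,
then the iteration never breaks down, and
\[
\lambda_k=\lambda_0,\qquad\mu_k=\sqrt{1-\lambda_0^2}\,\tan(2^k\phi)
\qquad\text{for all }k\ge0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (ii). By \eqref{eq:r}, $r(x_0)=|\lambda_0|$. By
Lemmas~\ref{lem:reduce} and~\ref{lem:trap}, as long as $\mu_k\notin\{0,\pm s\}$,
the iteration takes a Ritz step, chooses $T_1$ and stays on the surface
$r=|\lambda|$. The map $T_1$ sends $\mu=s\tan\phi$ to $s\tan2\phi$. The
condition on $\phi$ excludes the exceptional values for all $k$.

For (i), we use the fact that a smooth map which is a submersion almost
everywhere pulls null sets back to null sets. The maps $T_1,T_2$ are rational,
and their derivatives at the origin are $\Diag(2,1)$ and $\Diag(2,3)$. So both
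have this property. Let $\mathcal{Z}$ be the union of the curve
\[
\mu\lambda\,(\mu^2+\lambda^2-1)\big((\lambda+\mu)^2-1\big)
\big((\lambda-\mu)^2-1\big)=0
\]
and its preimages under all finite compositions of $T_1,T_2$. Then
$\mathcal{Z}$ is a null set.

Suppose that $r(x_1)=|\lambda_1|<1$ and $(\mu_1,\lambda_1)\notin\mathcal{Z}$. By
Lemmas~\ref{lem:reduce} and~\ref{lem:trap} and induction, all later steps
exist, are Ritz steps, and have $|\lambda_k|<1$. If some $|\lambda_k|$ exceeds
$\cos(\pi/8)$, then $\lambda_k$ is constant from that index on. Hence
$\sup_{k\ge1}|\lambda_k|<1$.

It remains to treat the first step. Since $n/2\ge2$, the distribution of $r(x)$
on either sphere is absolutely continuous. We may therefore work with Lebesgue
measure in $(\mu,\lambda,r)$, and assume that
\[
\Delta\ne0,\qquad0<r<1,\qquad|\lambda\pm\mu|\ne1,\qquad\lambda^2-\mu^2\ne r^2 .
\]
Lemma~\ref{lem:reduce} settles the safeguard step. On the open set where
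$C_\cV$ is indefinite, each of the two Ritz values $(\nu,\theta)$ is an analytic
function of $(\mu,\lambda,r)$, with $|\theta|<1$. We show that this function is
a submersion almost everywhere. It then avoids $\mathcal{Z}$ almost everywhere,
which finishes the proof.

By \eqref{eq:N} and the description of compression by $W$,
\[
F:=\det\big(W^HN(A-\nu C-\theta I)NW\big)
=(1-r^2)\chi^2-\Delta^2(1+\nu^2-\theta^2),
\]
where $\chi=1+\lambda^2-\mu^2+2\mu\nu-2\lambda\theta$. At a Ritz value we have
$F=0$. We also have $\partial F/\partial\nu=0$, because the adjugate of the
matrix is a multiple of $\zeta\zeta^H$, where $x'=NW\zeta$ satisfies
$x'^HCx'=0$.

Fix $(\nu,\theta)$. The equation $F=0$ forces $\chi\ne0$ and determines $r$
from $(\mu,\lambda)$. Eliminating $r$ from the two equations gives
\[
\nu\chi=2\mu(1+\nu^2-\theta^2).
\]
This is a nontrivial polynomial equation in $(\mu,\lambda)$, whether or not
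$\nu=0$. So no fiber of the Ritz value function contains a surface. By the rank
theorem, its derivative cannot have rank less than two on an open set. By
analyticity, the rank is two almost everywhere.
\end{proof}

\begin{example}
For $n=4$, take $x_0=(4,3,3,4)^T/\sqrt{50}$, $\lambda_0=24/25$ and
$\mu_0=14/25$. Then $\lambda_k=24/25$ for all $k$, while $\mu_k$ runs through
$14/25,\,-28/75,\,24/25,\dots$.
\end{example}

The starts in Theorem~\ref{thm:chaos}(ii) come arbitrarily close to a solution.
The recurrence for $s/\mu_k$ is Newton's iteration for the equation $t^2+1=0$
on the real line, whose conjugacy with angle doubling is classical. In
particular, for almost every $\mu_0$ the sequence $\mu_k$ is dense in
$\mathbb{R}$.

\section{A lower bound for nonsingular problems}\label{sec:slow}

We now consider Hermitian pairs with
\begin{equation}\label{eq:near}
\|A-A_\circ\|\le g,\qquad\|C-C_\circ\|\le g .
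\end{equation}
The functions $r$ and $\omega$ keep their meaning. Since angle doubling
amplifies errors exponentially, comparing whole orbits would control only
$O(\log(1/g))$ steps. We instead bound the change of $\lambda$ in one step,
uniformly in $\mu$ and also near the pole in \eqref{eq:ritz}.

\subsection{The drift of $\lambda_k$}

Call a triplet \emph{admissible} if $|x^HC_\circ x|\le1/2$ and
$|r(x)-\lambda|\le2g$.

\begin{lemma}\label{lem:drift}
Let $\cI\subset(\cos(\pi/8),1)$ be a compact interval. There are
$g_1,\kappa_1>0$, depending only on $\cI$ and $n$, such that the following
holds. Assume \eqref{eq:near} with $0<g\le g_1$, and consider a step from a
triplet with $\lambda\in\cI$ and any $\mu\in\mathbb{R}$.
\begin{enumerate}
\item[(i)] If $|x^HC_\circ x|\le1/2$, $r(x)\ge1/2$, and the step is a Ritz step
with $\lambda'\ge1/2$, then the new triplet is admissible.
\item[(ii)] If the triplet is admissible, then so is the new one, and
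$|\lambda'-\lambda|\le\kappa_1\sqrt g$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both parts we have $|x^HC_\circ x|\le1/2$ and, for small $g$, $r(x)\ge1/2$.
The singular values of $(A_\circ-\mu C_\circ-\lambda I)/\sqrt{1+\mu^2}$ lie in
$[1-\max\cI,\,2]$. Passing to $(A,C)$ changes this matrix by at most $\sqrt2g$.
So $\cV$ is within $O(g)$ of the plane $\cV_\circ$ that \eqref{eq:model}
produces from the same triplet.

The matrix $N/\sqrt{1+\mu^2}$ is smooth and invertible for
$\arctan\mu\in[-\pi/2,\pi/2]$, endpoints included. The proof of
Lemma~\ref{lem:reduce}(ii) applies at the endpoints too. Thus the planes
$\cV_\circ$ lie in a compact set of regular planes, and their five numbers
$a_{ij},c_i$ are Lipschitz functions of $(\arctan\mu,\lambda,r)$. Consequently
$\cV$ is regular, and $c_1-c_2$ and $\beta$ are bounded away from zero. Its
five numbers and its basis $v_1,v_2$ are within $O(g)$ of those of $\cV_\circ$.
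All these bounds are uniform in $\mu$.

In either kind of step, $x'$ is a real combination of $v_1,v_2$. So
$\omega(x')=O(g)$ by Lemma~\ref{lem:reduce}(ii). Suppose that
\begin{equation}\label{eq:feas}
\lambda'\ge1/2,\qquad x'^HCx'=O(g),\qquad\lambda'=x'^HAx'+O(g^2).
\end{equation}
Then \eqref{eq:r} gives $r(x')=x'^HA_\circ x'+O(g^2)$. Hence
$|r(x')-\lambda'|\le g+O(g^2)$, and the new triplet is admissible for small
$g$. A Ritz step has $x'^HCx'=0$ and $\lambda'=x'^HAx'$. This proves (i).

For (ii), mark by a superscript $0$ the projected quantities of the pair
\eqref{eq:model} at the same $\mu,\lambda$ and at $r=\lambda$. By admissibility,
$\numid,\thmid,\beta,\gamma$ and $c_1c_2$ are within $O(g)$ of their marked
counterparts. Let $q=\max_{\cI}q(\lambda)<1$. For real $\xi,\xi'$ we have
\begin{equation}\label{eq:absid}
\big||\xi+\xi'|-|\xi-\xi'|\big|=2\min\{|\xi|,|\xi'|\}.
\end{equation}
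So Lemma~\ref{lem:trap} and \eqref{eq:ritz} give $0\le h^0\le1$ and, for
$h^0>0$,
\begin{equation}\label{eq:marked}
|\thmid^0-\lambda|=\beta^0h^0,\qquad
\min\{|\numid^0-\mu|,\ |\gamma^0|/h^0\}\le q\beta^0h^0 .
\end{equation}
The first relation extends to $h^0=0$ by continuity. Let $L$ be a large
constant.

\emph{Case 1: $h^0\ge L\sqrt g$.}
In this case the implied constants do not depend on $L$. Since
$-c_1c_2=(h^0)^2+O(g)$, the step is a Ritz step, and
\[
h=h^0+O(g/h^0),\qquad\theta_\pm=\theta_\pm^0+O(g/h^0),\qquad
g/h^0\le L^{-2}h^0 .
\]
One of the two signs has $\theta_\pm^0=\lambda$. For this sign,
$|\theta_\pm-\lambda|$ is smaller than for the other sign by
$(2\beta^0+O(L^{-2}))h^0$. By \eqref{eq:absid} and \eqref{eq:marked}, the two
values $|\nu_\pm-\mu|$ differ by
\[
2\min\{|\numid-\mu|,\ |\gamma|/h\}
\le2(1+O(L^{-2}))\,q\beta^0h^0+O(g/h^0)
\le(2q\beta^0+O(L^{-2}))h^0 .
\]
As $q<1$ and $\beta^0$ is bounded below, we can fix $L$ so large that this sign
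is selected. Then $|\lambda'-\lambda|=O(g/h^0)=O(\sqrt g)$, and (i) gives
admissibility.

\emph{Case 2: $h^0<L\sqrt g$.}
Now $c_1c_2=O(g)$ and $\thmid=\lambda+O(\sqrt g)$. In a Ritz step, both values
$\theta_\pm$ equal $\lambda+O(\sqrt g)$, and (i) applies again.

In a safeguard step, $x'=v_j$ with $c_j=O(g)$. Also
$a_{jj}=\thmid+c_j\numid=\lambda+O(\sqrt g)$. The normal equations are
\[
c_j\mu'+\lambda'=a_{jj},\qquad
\|Cx'\|^2\mu'+c_j\lambda'=\Real(x'^HCAx') .
\]
We have $\|Cx'\|=1+O(g)$. The last right-hand side is $O(g)$, because $A_\circ$
and $C_\circ$ anticommute. Hence $\mu'=O(g)$ and $\lambda'=a_{jj}+O(g^2)$. This
gives both the drift bound and \eqref{eq:feas}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:slow}
Fix a start as in Theorem~\ref{thm:chaos}(ii), with second component $\rho>0$.
There are a neighborhood $\mathcal{O}$ of it among all complex starts, and
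constants $g_0,\kappa>0$, with the following property. For every Hermitian pair
satisfying \eqref{eq:near} with $0<g\le g_0$, every start in $\mathcal{O}$, and
every 2D-eigenvalue $(\mu_*,\lambda_*)$ of that pair,
\[
|\lambda_k-\lambda_*|\ge\frac{1-\rho}{4}\qquad
\text{for all iterates with }k\le\kappa\,g^{-1/2}.
\]
For real pairs, the same bound holds for every $\mu_0\in\mathbb{R}$ and every
real unit vector $x_0$ with $x_0^TCx_0=0$ and $\lambda_0=x_0^TAx_0=\rho$.
\end{theorem}
\begin{proof}
Choose $0<\eta\le(1-\rho)/2$ such that $\cI=[\rho-\eta,\rho+\eta]$ lies in
$(\cos(\pi/8),1)$. For the pair \eqref{eq:model} and the fixed start, the first
step is a Ritz step on a regular plane. Its selection is strict and gives
$\lambda_1=\rho$. By continuity, if $\mathcal{O}$ and $g_0$ are small, then the
hypotheses of Lemma~\ref{lem:drift}(i) hold for the first step, and
$\lambda_0,\lambda_1$ are within $\eta/2$ of $\rho$. So the first iterate is
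admissible. The real starts in the last assertion are themselves admissible,
by \eqref{eq:r}.

Lemma~\ref{lem:drift}(ii) and induction now give $\lambda_k\in\cI$ for
$k\le\eta/(2\kappa_1\sqrt g)$. On the other hand, Weyl's inequality gives
\[
|\lambda_*|\ge\sqrt{1+\mu_*^2}-g(1+|\mu_*|)\ge1-\sqrt2\,g .
\]
Take $\kappa=\eta/(2\kappa_1)$ and $\sqrt2\,g_0\le(1-\rho)/4$.
\end{proof}

\begin{example}
Let $n=4$, $C=C_\circ$ and
\[
A=\begin{bmatrix}0&D\\D&0\end{bmatrix},\qquad D=\Diag(1,1-g).
\]
The eigencurves $\pm\sqrt{1+\mu^2}$ and $\pm\sqrt{(1-g)^2+\mu^2}$ never meet.
The 2D-eigenvalues are $(0,\pm1)$ and $(0,\pm(1-g))$. All four are simple and
nonsingular, so \cite[Thm.~5.1]{III} applies to each.

At the solution $(0,1,x_*)$, where $x_*=(1,0,1,0)^T/\sqrt2$, the Jacobian $J_*$
splits into a fixed nonsingular block and a block with eigenvalues $-g$ and
$g-2$. So $\sigma_{\min}(J_*)=g$ for small $g$. The starts in
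Theorem~\ref{thm:chaos}(ii) accumulate at this solution. Therefore every
neighborhood of $(0,1,x_*)$ contains an open set of starts, independent of $g$,
from which a fixed accuracy requires $\Omega(\sigma_{\min}(J_*)^{-1/2})$ steps
as $g\to0$. For $g=2^{-b}$, the data have $O(b)$ bits and the bound is
$\Omega(2^{b/2})$.
\end{example}

\section{Conclusions}\label{sec:concl}

For isolated 2D-eigenvalues of pairs without a common eigenvector, the two cases
analyzed in \cite{III} are the only ones that admit a local error bound for the
2DRQI. The almost everywhere convergence of the symmetric Rayleigh quotient
iteration does not carry over either, and its failure persists as a polynomial
lower bound on nearby nonsingular problems.

The starts in Theorem~\ref{thm:sing} range over a full neighborhood, as in
\cite{III}. That theorem does not say that most nearby starts fail, or that an
orbit cannot return after a large step. Theorems~\ref{thm:chaos}
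and~\ref{thm:slow} use the published selection rule. None of our results
addresses the special initialization suggested in \cite{II}, which first
computes two eigenvectors of $A-\mu_0C$. We do not know whether the exponent
$1/2$ in Theorem~\ref{thm:slow} can be increased.

\end{document}
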